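# Multi-Task Generalized Linear Bandits with Arbitrary Task Heterogeneity: Logarithmically Many Rounds per Task Suffice for Analytic Links

Claude

*Autonomous unpublished manuscript*

## Abstract

Sharing information across bandit tasks usually rests on a model of how the tasks are related. We study what is possible without one. In our problem, $N$ tasks arrive one after another. Each lasts $T$ rounds and is a $d$-dimensional generalized linear bandit with its own arbitrary parameter. The agent competes with the best policy in a finite class $\Pi$ of maps from task metadata to arms. For $T=1$ and a non-polynomial link, no algorithm has regret polynomial in $d$ and $\log|\Pi|$ and of order $\sqrt N$.

We show that $T=O(\log d)$ rounds per task remove this barrier, although so few rounds cannot identify a task's parameter. For any known real-analytic link with positive derivative on a compact range, and $T\ge C\log d$, we obtain regret $\tilde O\big((1+d/T)^{(k-1)/2}\sqrt{dNT\log|\Pi|}\big)$, where $C$ and $k$ depend only on the link and its range. No term is linear in $N$. When also $T\ge d$, the bound is minimax optimal up to logarithms. For mildly curved links that are strictly convex somewhere, it is optimal up to logarithms at every admissible $T$. For non-polynomial links, short tasks and polynomially many of them, we prove that sharing across tasks and adapting within tasks are both necessary. The algorithm is not computationally efficient.

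## 1 Introduction

Many bandit applications consist of a large number of short tasks. A shop shows a few offers to each visitor, and a clinic tries a few treatments on each patient. Each task comes with static features, called metadata, that predict part of its rewards. The rest is heterogeneity specific to the task.

Wan, Ge and Song [1] pointed out that such problems have a structure that contextual bandit algorithms ignore: the same task is measured repeatedly. They used it to relax the *realizability* assumption, under which the metadata determine the mean rewards. Their algorithm forms a first guess from the metadata and then adjusts it within the task. Its guarantee, however, needs a correctly specified Gaussian model for the heterogeneity, and it includes a cost for trying every arm in every task.

We ask the question behind their proposal: *can repeated measurements replace a model of the heterogeneity altogether, and how many are needed?*

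As a motivating example, suppose user $i$ accepts offer $a$ with probability $g(\phi(x_i,a)^\top w_i)$, where $g$ is the logistic function and there are very many offers. If all $w_i$ are equal, this is a standard generalized linear bandit. If they differ, the average response is a mixture of logistic functions, which can hide a good offer in a high-order interaction between features. Pooling the users therefore fails. Learning each $w_i$ fails too, because that takes at least $d$ rounds per user.

Our answer is that about $\log d$ rounds suffice. The reason is that heterogeneity is also a source of reward. The high-order interactions that the agent cannot learn are worth only a small multiple of the variance of a user's mean rewards across the candidate arms. A simple rule, which repeats an arm after a success and redraws it after a failure, earns that variance. So the agent can learn the low-order part across tasks and pay for the remainder within each task.

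**Contribution.** Our results concern sequential tasks and a known analytic link with positive derivative on a compact range.

First, we give an algorithm whose regret against the best metadata-based policy is polynomial in $d$ and of order $\sqrt{NT}$, up to logarithms, once $T\ge C\log d$ (Theorem 1). This threshold does not depend on the number of tasks or arms. The degree of the polynomial depends on the link. For $T\ge d$ the bound matches the rate of linear bandits.

Second, we prove lower bounds for all algorithms (Theorem 2). If the link is strictly convex somewhere, the linear rate requires $T$ of order $d$, up to logarithms. If it is also mildly curved, the minimax regret for $T\ge C\log d$ is $\min\{NT,\sqrt{(d+d^2/T)NT\log|\Pi|}\}$, up to logarithms.

Third, we show that neither half of the approach of [1] works alone (Theorem 3). For non-polynomial links, $T\le d^{1-\gamma}$ and polynomially many tasks, regret is linear for algorithms that do not adapt within tasks, and for those that do not share across tasks.

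## 2 Related Work

Hierarchical and meta-learning versions of Thompson sampling [1, 3, 4, 5] assume a parametric task distribution. Simchowitz et al. [6] bound the effect of a wrong prior by a quantity that is paid on every task. These papers compare with an oracle that adapts to each task, which is a different and often stronger benchmark than ours. In exchange, we assume nothing about how tasks are generated. Generalized linear bandits [7] use one parameter for all rounds. Methods for misspecified contextual bandits [8] pay the size of the misspecification on every round.

With one round per task, our problem is an adversarial bandit. Exponential weights solves it when there are few arms [9] or the link is linear [10]. In general its difficulty is governed by the convex hull of the model class [11].

The closest work is by Chen, Han and Wang [2]. Their arms are $s$-subsets of $d$ items, and the reward is a link function of a sum of item weights. For non-polynomial links they prove a regret lower bound of order $\sqrt{d^s n}$ over long horizons $n$, with constants depending on $s$ and the link. They suggest studying models between the adversarial and stochastic cases, in which the weights stay fixed for several rounds. Theorem 1 treats this model for analytic links with positive derivative. Theorem 3(a) extends their idea of hiding a good arm in a high-order interaction.

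Several of our tools are known. Estimating a nonlinear function through unbiased estimates of an approximating polynomial is classical [12]. Cesa-Bianchi, Shalev-Shwartz and Shamir [13] use repeated noisy measurements to estimate analytic functions in online learning. The rule "stay after a success, switch after a failure" goes back to Robbins [14]. Bhaskara et al. [15] use the gain from comparing two sampled arms to cancel the variance term of an online learner. Our weight update uses Catoni's function [16], and our linear estimates are those of [10]. The new steps are to make the entire approximation error proportional to the variance that within-task adaptation earns, and to sample in a way that preserves this proportionality.

## 3 Multi-task Bandits with Arbitrary Heterogeneity

Write $[m]=\{1,\dots,m\}$. There are $K$ arms, where $K$ is finite but otherwise unrestricted, and a known feature map $\phi(x,a)\in\mathbb R^d$ with $d\ge2$. Task $i\in[N]$ has metadata $x_i$ and an unknown parameter $w_i\in\mathbb R^d$. Its mean rewards are
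$$r_{i,a}=g\big(\phi(x_i,a)^\top w_i\big).$$
The pairs $(x_i,w_i)$ are arbitrary and fixed in advance. By conditioning, our upper bound also covers the mixed model $w_i=\theta+\delta_i$ with any distribution of the random effects $\delta_i$.

Tasks arrive sequentially. In task $i$ the agent sees $x_i$ and then plays $T$ rounds. In round $t$ it chooses $A_{i,t}$ and observes an independent Bernoulli reward with mean $r_{i,A_{i,t}}$. Rewards in $[0,1]$ reduce to this case by randomized rounding. The agent knows $N$ and $T$. We write $n=NT$.

**Assumption 1.** There is a known compact interval $I$ of positive length that contains every $\phi(x_i,a)^\top w_i$. The link $g$ is known and real analytic on a neighborhood of $I$, with $g(I)\subseteq[0,1]$ and $\lambda:=\min_I g'>0$.

Examples are the logistic and probit links on any compact interval. Another is $g(u)=u/(1+u)$ on $[0,s]$, the purchase probability in the multinomial logit model.

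Let $\Pi$ be a finite class of maps from metadata to arms, with $|\Pi|\ge2$. The regret is
$$\mathrm{Reg}=\max_{\pi\in\Pi}\ \mathbb E\sum_{i\in[N]}\sum_{t\in[T]}\big(r_{i,\pi(x_i)}-r_{i,A_{i,t}}\big).$$
No policy in $\Pi$ needs to be optimal for any task.

Unless stated otherwise, $c,C,C_0,\dots$ are positive constants that depend only on $g$ and $I$. The notation $\tilde O$ hides these constants and powers of $\log(nd)$.

## 4 Algorithm

### 4.1 General framework

The algorithm cuts each task into blocks and keeps a weight for each policy. At the start of a block, the weights induce a distribution $q$ on arms. Fix one block of task $i$, and write
$$u(a)=\phi(x_i,a)^\top w_i,\qquad f(a)=g(u(a)),\qquad \bar f=\mathbb E_q f,\qquad \bar u=g^{-1}(\bar f),$$
$$z(a)=u(a)-\bar u,\qquad v(a)=(f(a)-\bar f)^2,\qquad V=\mathbb E_q v.$$
Then $\lambda^2z^2\le v\le1$. The function $z$ lies in the space $\mathcal F$ of affine functions of $\phi(x_i,\cdot)$, whose dimension is at most $D=d+1$.

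**Adapting within the task.** A *stay-or-redraw pair* takes two rounds. The agent plays $A\sim q$. It plays $A$ again if the reward was $1$, and a fresh draw from $q$ otherwise. The expected total reward is
$$\bar f+\mathbb E_q\big[f^2+(1-f)\bar f\,\big]=2\bar f+V. \tag{1}$$

**A polynomial upper bound.** By Taylor's formula,
$$g(u)=g(\bar u)+g'(\bar u)(u-\bar u)+(u-\bar u)^2h(u,\bar u),\qquad h(u,\bar u)=\int_0^1(1-t)\,g''\big(\bar u+t(u-\bar u)\big)\,dt.$$
Let $\sigma=\lambda^2/32$. The map $(u,\bar u)\mapsto(u-\bar u,g(\bar u))$ is continuous and injective on $I^2$. By the Weierstrass theorem, there is a polynomial $Q(z,p)=\sum_{j=2}^kc_j(p)z^{j-2}$ such that
$$\sigma\le Q\big(u-\bar u,g(\bar u)\big)-h(u,\bar u)\le3\sigma\qquad\text{on }I^2.$$
This defines the integer $k\ge2$, which depends only on $g$ and $I$. For every arm,
$$f+\sigma z^2\ \le\ \bar f+g'(\bar u)z+z^2Q(z,\bar f)\ \le\ f+3\sigma z^2. \tag{2}$$

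We call $g$ *mildly curved* on $I$ if $\max_Ig''-\min_Ig''\le\lambda^2/8$. In that case $h$ varies by at most $2\sigma$, so we take $Q$ constant and $k=2$. Every link satisfying Assumption 1 is mildly curved on short enough subintervals.

The middle expression in (2) has fixed degree in $z$, so it can be estimated with variance polynomial in $d$. Its average excess over $f$ is a small multiple of $V$, which (1) repays.

### 4.2 Estimating the upper bound

A *probe* at arm $a$ takes $2r$ rounds. It plays $a$ for $r$ rounds and then plays $r$ fresh draws from $q$.

**Lemma 1.** Let $\delta\in(0,1/2)$ and $r\ge C\log(1/\delta)$. There are statistics $\hat\alpha,\hat\zeta,\hat v$ of the rewards of a probe at $a$, with second moments at most $C$, such that
$$|\mathbb E\hat\alpha-g'(\bar u)z(a)|\le\delta\,v(a),\qquad|\mathbb E\hat\zeta-z(a)|\le\delta\sqrt{v(a)},\qquad\mathbb E\hat v=v(a).$$

These errors vanish with $v(a)$. This is why the probe length need not grow with $N$.

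To pass from probed arms to other arms, let $\nu$ be a distribution on arms. Take an orthonormal basis $(e_l)$ of $\mathcal F$ in $L^2(\nu)$, and set $W(b,a)=\sum_le_l(b)e_l(a)$ on the support of $\nu$. For $b$ in this support,
$$\mathbb E_{a\sim\nu}W(b,a)z(a)=z(b),\qquad\mathbb E_{a\sim\nu}W(b,a)^2=W(b,b),\qquad\mathbb E_{a\sim\nu}W(a,a)\le D. \tag{3}$$
Put $\omega(a)=1+\sqrt{W(a,a)/D}$, so that $\mathbb E_\nu\omega\le2$ and $\mathbb E_\nu\omega^2\le4$.

The *experiment with design $\nu$* runs $k$ groups of $m$ probes, at independent arms $B_{s,l}\sim\nu$ for $s\in[k]$ and $l\in[m]$. It then plays $r_0$ further draws from $q$, where $r_0\ge1$ bounds the degrees of the $c_j$. Call their rewards $R'_1,\dots,R'_{r_0}$. The experiment takes $\ell_0=2rkm+r_0$ rounds.

Let $\hat c_j$ be the unbiased estimate of $c_j(\bar f)$ obtained by replacing each power $\bar f^{\,l}$ with $R'_1\cdots R'_l$. With $\beta=1/256$, define
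$$\hat z_s(b)=\frac1m\sum_{l=1}^mW(b,B_{s,l})\hat\zeta_{s,l},$$
$$\hat U(b)=R'_1+\frac1m\sum_{l=1}^mW(b,B_{1,l})\hat\alpha_{1,l}+\sum_{j=2}^k\hat c_j\prod_{s=1}^j\hat z_s(b)+\beta\,\omega(B_{1,1})\hat v_{1,1}. \tag{4}$$

**Lemma 2.** There are constants $c_0,C_0$ and $C_*\ge1$ such that the following holds with $\delta=c_0/D$ and $r=\lceil C_0\log D\rceil$. For every $b$ in the support of $\nu$ with $W(b,b)\le2D$,
$$f(b)\le\mathbb E\hat U(b)\le f(b)+4\sigma z(b)^2+2\beta\,\mathbb E_\nu[\omega v],\qquad\mathbb E\hat U(b)^2\le\Gamma:=C_*(1+D/m)^k.$$

### 4.3 Choosing the designs

Lemma 2 covers only arms with small $W(b,b)$, so several designs are needed. Together they must not overuse any arm. Fix $\varepsilon\in(0,1)$ and let $J=\lceil\log(1/\varepsilon)/\log(4/3)\rceil$.

A *layering* is a list of at most $J$ pairs of sets $L_j\subseteq S_j\subseteq\operatorname{supp}q$. Write $\nu_j=q(\cdot\mid S_j)$, and let $W_j,\omega_j$ correspond to $\nu_j$. We require that:

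- the sets $L_j$ are disjoint and cover all but $\varepsilon$ of the mass of $q$;
- $q(S_j)\ge\varepsilon/2$ for each $j$, and $\sum_jq(S_j)\le4$;
- $W_j(b,b)\le2D$ for every $b\in L_j$.

The *load* of an arm is $\operatorname{load}(a)=\sum_{j:\,a\in S_j}\omega_j(a)$.

**Lemma 3.** There is a random layering with $\mathbb E\operatorname{load}(a)\le16$ for every $a\in\operatorname{supp}q$.

For this random layering, let $\chi(a)=\mathbb E|\{j:a\in S_j\}|$, which is at most $16$. Define the filler design $\nu_0(a)\propto q(a)(1-\chi(a)/16)$.

### 4.4 The full procedure

Let $m$ be the largest integer in $[1,d]$ with $4\ell_0\le T$. Set
$$\bar\ell=8\ell_0,\qquad\eta=\sqrt{\frac{\log|\Pi|}{n\bar\ell\,\Gamma\log n}},\qquad\varepsilon=32\,\Gamma\eta^2\bar\ell^{\,2},\qquad\psi(y)=1+y+y^2/2.$$
If $\varepsilon\ge1$, the bound below is trivial and the agent may play arbitrarily.

**Algorithm 1.** Start with $\mu(\pi)=1$ for all $\pi\in\Pi$. Cut each task into blocks with lengths in $[4\ell_0,8\ell_0]$. In a block of length $\ell$ in task $i$:

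1. Let $q$ be the law of $\pi(x_i)$ when $\pi$ is drawn in proportion to $\mu$.
2. Draw a layering as in Lemma 3. Select index $j\ge1$ with probability $q(S_j)/16$, and index $0$ otherwise.
3. Run the experiment with the design of the selected index.
4. Fill the block with stay-or-redraw pairs. Play any leftover round from $q$.
5. For $b\in L_j$, set $M(b)=16\Gamma/q(S_j)$. Set $Y(b)=16\hat U(b)/q(S_j)$ if $j$ was selected, and $Y(b)=0$ otherwise. For arms in no $L_j$, set $Y(b)=M(b)=1$.
6. Multiply each $\mu(\pi)$ by $F(\pi(x_i))$, where $F(b)=\psi\big(\eta\ell Y(b)\big)\exp\big(\eta^2\ell^2M(b)/2\big)$.

## 5 Regret Analysis

All proofs are in the appendices.

**Theorem 1.** Under Assumption 1, there are constants $C$ and $k\ge2$, depending only on $g$ and $I$, such that for every $T\ge C\log d$ and every $N$, Algorithm 1 satisfies
$$\mathrm{Reg}\le C\Big(1+\frac{d\log d}{T}\Big)^{(k-1)/2}\sqrt{d\,n\log|\Pi|\,\log d\,\log n}.$$
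If $g$ is mildly curved on $I$, one can take $k=2$.

**Corollary 1.** Under the conditions of Theorem 1, the regret is $\tilde O(\sqrt{dn\log|\Pi|})$ if $T\ge d$. It is $\tilde O(\sqrt{(d+d^2/T)\,n\log|\Pi|})$ if $g$ is mildly curved on $I$.

The next theorem gives lower bounds for all algorithms. The integer $G$ is the number of distinct metadata values, and it equals $\log|\Pi|$ up to a logarithmic factor.

**Theorem 2.** Let $g$ and $I$ satisfy Assumption 1, let $G$ divide $N$, and let $\iota=\log(2nd)$. In each case below there are a feature map and a class with $\log|\Pi|\le4G\iota$ such that every algorithm has the stated regret on some task sequence.

(a) For every such link, $\mathrm{Reg}\ge c\min\{n,\sqrt{dnG}\}$.

(b) If $g''>0$ at some interior point of $I$, then $\mathrm{Reg}\ge c\min\{n,\ \iota^{-1}\sqrt{(d+d^2/T)\,nG}\}$.

An algorithm *does not adapt within tasks* if it chooses all $T$ arms of a task before seeing any reward of that task. It *does not share across tasks* if its choices in a task do not use data from other tasks.

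**Theorem 3.** Let $g$ and $I$ satisfy Assumption 1, with $g$ not a polynomial. Fix $\gamma\in(0,1)$ and $A>0$. For all large $d$, all $T\le d^{1-\gamma}$ and all $N\le d^A$, each of the following kinds of algorithm has worst-case regret $\Omega(n)$ on a problem with constant metadata and $\log|\Pi|=O(\log d)$:

(a) algorithms that do not adapt within tasks;

(b) algorithms that do not share across tasks.

Here the constants may depend on $g,I,\gamma$ and $A$.

**Discussions.** When $T=1$, part (a) applies to every algorithm, so some repetition is necessary. When $C\log d\le T\le d^{1-\gamma}$ and $N=d^{k+1}$, both kinds of algorithm in Theorem 3 have linear regret, while Algorithm 1 has regret $o(n)$ on the same problems. Table 1 summarizes the regimes.

*Table 1. Worst-case regret under Assumption 1. Logarithms and the trivial cap $n$ are omitted. The first two rows require a non-polynomial link and $N\le d^A$. The last two require $T\ge C\log d$.*

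| Rounds per task | Algorithms | Regret |
|---|---|---|
| $T=1$ | all | $\Omega(n)$ |
| $T\le d^{1-\gamma}$ | sharing alone, or adapting alone | $\Omega(n)$ |
| $T\le d$ | Algorithm 1 | at most $(d/T)^{(k-1)/2}\sqrt{dn\log\lvert\Pi\rvert}$ |
| $T\ge d$ | Algorithm 1 | $\sqrt{dn\log\lvert\Pi\rvert}$, which is optimal |

For a concrete case, consider offering $s$ of $d$ equally priced items under the multinomial logit model, with item weights in $[0,1]$ and $s$ fixed. With one round per customer, the regret against the best assortment is of order $\sqrt{d^sn}$ over long horizons [2]. With $\max\{d,C\log d\}$ rounds per customer, Corollary 1 gives $\tilde O(\sqrt{dn})$.

## 6 Discussion

For generalized linear bandits with a known analytic link, repeated measurements can replace a model of task heterogeneity. Logarithmically many rounds per task give regret polynomial in $d$, and about $d$ rounds give the linear rate.

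Several questions remain open. First, we do not know whether a constant number of rounds per task suffices. Second, for strongly curved links and $T\ll d$, we do not know whether the exponent $k$ can be replaced by $2$. Third, our tasks are sequential, whereas the framework of [1] allows arbitrary interleaving. Finally, Algorithm 1 enumerates $\Pi$ and solves a large zero-sum game to find its layering. An efficient version for structured policy classes would need further ideas.

## Appendix A. Proof of the upper bound

### A.1 Proof of Lemma 1

Write $p=f(a)$ and $\bar p=\bar f$. Both lie in $g(I)$. A probe yields independent variables $X_1,\dots,X_r\sim\mathrm{Ber}(p)$ and $X'_1,\dots,X'_r\sim\mathrm{Ber}(\bar p)$. Take $\hat v=(X_1-X'_1)(X_2-X'_2)$.

The inverse $\varphi=g^{-1}$ is analytic near $g(I)$, with $\varphi'>0$. By Taylor's formula,
$$z(a)=(p-\bar p)F_1(p,\bar p),\qquad g'(\bar u)z(a)=(p-\bar p)+(p-\bar p)^2F_2(p,\bar p),$$
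where
$$F_1=\int_0^1\varphi'\big(\bar p+t(p-\bar p)\big)\,dt,\qquad F_2=\frac1{\varphi'(\bar p)}\int_0^1(1-t)\,\varphi''\big(\bar p+t(p-\bar p)\big)\,dt.$$
Both functions are holomorphic on a complex neighborhood of $g(I)^2$.

*Approximation.* Bernstein's theorem [17, Theorem 8.1] states that a function holomorphic and bounded by $C$ inside the Bernstein ellipse with parameter $\varrho>1$ has $l$-th Chebyshev coefficient at most $2C\varrho^{-l}$ in modulus. Apply it in each variable, with $\varrho$ close enough to $1$. Inside the ellipse with parameter $\sqrt\varrho$, the $l$-th Chebyshev polynomial is at most $\varrho^{l/2}$ in modulus. Hence the double Chebyshev series converges geometrically on the product of these smaller ellipses.

Truncating gives polynomials $P_1,P_2$ of degree at most $C\log(1/\delta)$ in each variable, with $|P_j-F_j|\le\delta$ whenever both arguments are within a fixed complex distance $\rho>0$ of $g(I)$. On that set, $\tilde P_j(y,y')=(y-y')^jP_j(y,y')$ is bounded by a constant. Let $s\le C\log(1/\delta)$ bound its degree in each variable.

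*Unbiased estimation.* For $r\ge s$, let $E_l(X)$ be the average of all products of $l$ distinct coordinates of $X$. Let $\mathcal U$ be the linear map sending $y^l(y')^{l'}$ to $E_l(X)E_{l'}(X')$. Then $\mathbb E\,\mathcal U\tilde P_j=\tilde P_j(p,\bar p)$. Therefore
$$\hat\zeta=\mathcal U\tilde P_1,\qquad\hat\alpha=X_1-X'_1+\mathcal U\tilde P_2$$
have the required means.

*Second moments.* By binomial expansion, $\mathcal U$ sends $(y-p)^l(y'-\bar p)^{l'}$ to $E_l(X-p)E_{l'}(X'-\bar p)$. These variables are orthogonal for distinct pairs $(l,l')$, and for $l\le s$,
$$\mathbb E\,E_l(X-p)^2=\frac{(p(1-p))^l}{\binom rl}\le\Big(\frac s{4r}\Big)^l.$$
Cauchy's estimates bound the Taylor coefficients of $\tilde P_j$ at $(p,\bar p)$ by $C\rho^{-l-l'}$. Thus
$$\mathbb E(\mathcal U\tilde P_j)^2\le C^2\Big(\sum_{l\ge0}\Big(\frac s{4\rho^2r}\Big)^l\Big)^2\le4C^2$$
once $r\ge\max\{2,s,s/(2\rho^2)\}$. ∎

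### A.2 Proof of Lemma 2

Let $\tilde z(b)=\mathbb E\hat z_s(b)$. By Lemma 1, (3) and Cauchy–Schwarz,
$$|\tilde z(b)-z(b)|\le e:=\delta\sqrt{2D\,\mathbb E_\nu v}.$$
For $c_0\le1/2$ we have $e\le1$.

The factors in each product in (4) are independent. So the third term of (4) has mean $\Phi(\tilde z(b))$, where $\Phi(y)=y^2Q(y,\bar f)$. For $|y|\le|I|+1$ we have $|\Phi'(y)|\le C|y|$. Hence
$$|\Phi(\tilde z(b))-\Phi(z(b))|\le Ce\big(|z(b)|+e\big)\le\sigma z(b)^2+C_1e^2.$$

Next, $|W(b,a)|\le\sqrt{W(b,b)W(a,a)}\le2D\omega(a)$. So the mean of the second term of (4) differs from $g'(\bar u)z(b)$ by at most $2D\delta\,\mathbb E_\nu[\omega v]$.

Take $c_0=\beta/(2+2C_1)$, and take $C_0$ large enough for Lemma 1. Since $\omega\ge1$, the mean of the first three terms of (4) differs from the middle expression of (2) by at most
$$\sigma z(b)^2+\beta\,\mathbb E_\nu[\omega v].$$
The last term of (4) has mean $\beta\,\mathbb E_\nu[\omega v]$. Combining this with (2) proves both bounds on $\mathbb E\hat U(b)$.

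For the second moment, Lemma 1 and (3) give
$$\mathbb E\hat z_s(b)^2\le\tilde z(b)^2+CW(b,b)/m\le C(1+D/m).$$
The same bound holds for the second term of (4). The $\hat c_j$ are bounded, and second moments of independent factors multiply. The first and last terms of (4) have second moments at most $1$. This gives $\mathbb E\hat U(b)^2\le C_*(1+D/m)^k$. ∎

### A.3 Proof of Lemma 3

There are finitely many layerings. By the minimax theorem, it suffices to show that for each $y\ge0$ with $\mathbb E_qy=1$, some layering has $\mathbb E_q[y\operatorname{load}]\le16$.

Start with $\Omega_1=\operatorname{supp}q$. While $p_j:=q(\Omega_j)>\varepsilon$, let $y_j$ be a median of $y$ under $q(\cdot\mid\Omega_j)$, and put
$$S_j=\{a\in\Omega_j:y(a)\le y_j\},\qquad L_j=\{b\in S_j:W_j(b,b)\le2D\},\qquad\Omega_{j+1}=\Omega_j\setminus L_j.$$
We have $q(S_j)\ge p_j/2$. By (3) and Markov's inequality, $q(L_j)\ge q(S_j)/2$. Hence $p_{j+1}\le3p_j/4$. The construction stops within $J$ steps, and $\sum_jq(S_j)\le\sum_jp_j\le4$. So the result is a layering.

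Since $\mathbb E_{\nu_j}\omega_j\le2$, we have $\mathbb E_q[y\operatorname{load}]\le2\sum_jy_jp_j$. Fix $t\ge0$, and let $j$ be the first index with $y_j>t$, if there is one. At least half the mass of $\Omega_j$ has $y\ge y_j$. Therefore
$$\sum_{l:\,y_l>t}p_l\le4p_j\le8\,q(y>t).$$
Integrating over $t$ gives $\sum_jy_jp_j\le8$. ∎

### A.4 Proof of Theorem 1

The condition $T\ge C\log d$ ensures that $m$ exists. Its maximality gives $m\ge c\min\{d,T/\log d\}$. Since $m\le d$,
$$\bar\ell\,\Gamma\le Cm(\log d)(d/m)^k\le Cd\log d\,\Big(1+\frac{d\log d}T\Big)^{k-1}.$$
It therefore suffices to prove
$$\mathrm{Reg}\le C\sqrt{n\bar\ell\,\Gamma\log|\Pi|\log n}. \tag{5}$$
Note that $\varepsilon=32\bar\ell\log|\Pi|/(n\log n)$. If $\varepsilon\ge1$, then (5) follows from $\mathrm{Reg}\le n$. Assume $\varepsilon<1$. Since $\varepsilon\ge n^{-2}$, we have $J\le C\log n$.

In Steps 1–3 we fix a block of length $\ell$ and condition on the history before it.

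**Step 1: the reward of the block.** Index $0$ is selected with probability $\sum_aq(a)(1-\chi(a)/16)$, which is at least $3/4$. So each probed arm equals $a$ with probability
$$q(a)\chi(a)/16+q(a)\big(1-\chi(a)/16\big)=q(a).$$
Every round of the experiment thus has expected reward $\bar f$. The block contains $\lfloor(\ell-\ell_0)/2\rfloor\ge\ell/4$ stay-or-redraw pairs. By (1), its expected reward is at least
$$\ell(\bar f+V/4). \tag{6}$$

**Step 2: the scores.** Let $\mathcal L$ be the layering. By Lemma 2, for every $b\in\operatorname{supp}q$,
$$\mathbb E[Y(b)\mid\mathcal L]\ge f(b),\qquad\mathbb E[Y(b)^2\mid\mathcal L]\le M(b). \tag{7}$$
The uncovered arms have mass at most $\varepsilon$, and $q(L_j)\le q(S_j)$. So Lemma 2 also gives
$$\sum_bq(b)\,\mathbb E[Y(b)\mid\mathcal L]\le\bar f+\varepsilon+4\sigma\,\mathbb E_qz^2+2\beta\,\mathbb E_q[v\operatorname{load}].$$
Average over $\mathcal L$, using Lemma 3 and $\lambda^2z^2\le v$:
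$$\sum_bq(b)\,\mathbb EY(b)\le\bar f+\varepsilon+\Big(\frac{4\sigma}{\lambda^2}+32\beta\Big)V=\bar f+\varepsilon+V/4. \tag{8}$$
The definition of a layering also gives
$$\mathbb E_qM\le1+16\Gamma J,\qquad M(b)\le32\Gamma/\varepsilon=(\eta\bar\ell)^{-2}. \tag{9}$$

**Step 3: the update.** Put $t=\eta\ell$. The function $\psi$ is positive. It satisfies $\log\psi(y)\ge y-y^2/2$ for all real $y$, because $\psi(y)\ge1+y$ for $y\ge0$ and $\psi(y)\ge e^y$ for $y\le0$. By (7),
$$\mathbb E\log F(b)\ge t f(b). \tag{10}$$

By (9), $t^2M(b)\le1$. Hence $|t\,\mathbb E[Y(b)\mid\mathcal L]|\le1$ and $\exp(t^2M(b)/2)\le1+t^2M(b)$. It follows that
$$\mathbb E[F(b)\mid\mathcal L]\le1+t\,\mathbb E[Y(b)\mid\mathcal L]+3t^2M(b).$$
The block multiplies the total weight by $\sum_bq(b)F(b)$. Using $\log y\le y-1$ with (8) and (9),
$$\mathbb E\log\sum_bq(b)F(b)\le t(\bar f+V/4+\varepsilon)+3t^2(1+16\Gamma J). \tag{11}$$

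**Step 4: summing.** Fix $\pi\in\Pi$. All weights stay positive, so $\pi(x_i)\in\operatorname{supp}q$ in every block. The final weight of $\pi$ is at most the final total weight. Sum (10) and (11) over the blocks, divide by $\eta$, and use (6). This gives
$$\mathrm{Reg}\le\frac{\log|\Pi|}\eta+\varepsilon n+3\eta\bar\ell n(1+16\Gamma J).$$
Substituting $\eta$, and using $\varepsilon n\le\sqrt\varepsilon\,n$ and $J\le C\log n$, proves (5). The claim $k=2$ for mildly curved links was shown in Section 4.1. ∎

## Appendix B. Proofs of the lower bounds

Each proof draws the task sequence at random, together with a comparison policy, and bounds the expected regret against that policy. Some fixed task sequence then has at least this regret.

### B.1 Proof of Theorem 2

Split the tasks into $G$ consecutive groups of $N'=N/G$ tasks, and let $n'=N'T$. The metadata is the group index, and $\Pi$ contains all maps from $[G]$ to arms. Each group has an independent, uniformly random special arm $\theta$, and the comparison policy plays it. Data from earlier groups are independent of the current group. It therefore suffices to bound the expected regret in one group and multiply by $G$.

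Fix an interior point $u_0$ of $I$, with $g''(u_0)>0$ in part (b). Let $p=g(u_0)\in(0,1)$. Let $\mathbb P_0$ be the law under which every arm always has mean $p$.

**Part (a).** This is the standard argument of [9]. Use $d$ arms whose features are the standard basis vectors. In every task, arm $\theta$ has mean $p+\Delta$ and the others have mean $p$, where $\Delta=c\min\{1,\sqrt{d/n'}\}$. Averaged over $\theta$, we have $\mathrm{KL}(\mathbb P_0\|\mathbb P_\theta)\le C\Delta^2n'/d$. By Pinsker's inequality, the expected fraction of rounds spent on $\theta$ is at most $1/d+1/4\le3/4$ when $c$ is small. The regret in the group is at least $\Delta n'/4$.

**Part (b).** Let $C_2$ be a large constant. If $T\ge d/(C_2\iota)$, the claim follows from part (a). So assume $T<d/(C_2\iota)$, which implies $d>C_2\iota$.

*Construction.* Let $K=(2nd)^4$ and $\rho^2=34\iota/d$. For large $C_2$, we have $T\rho^2\le1$ and $\rho$ is as small as we wish. There are unit vectors $b_1,\dots,b_K\in\mathbb R^{d-1}$ with $|\langle b_a,b_{a'}\rangle|\le\rho$ for $a\ne a'$. Indeed, by Hoeffding's inequality, independent normalized sign vectors fail this with probability at most $K^2e^{-(d-1)\rho^2/2}<1$.

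Choose a constant $\tau>0$ such that $u_0\pm\tau\in I$ and
$$\Delta:=\tfrac12\big(g(u_0+\tau)+g(u_0-\tau)\big)-p>0.$$
Give arm $a$ the features $(1,b_a)$, and let $w_i=(u_0,\tau s_ib_\theta)$. The $s_i$ are independent and equal $0,1,-1$ with probabilities $1-\kappa,\kappa/2,\kappa/2$, where $\kappa$ is chosen below. Arm $\theta$ has expected reward $p+\kappa\Delta$. Every other arm has mean at most $p+C\rho|s_i|$ in task $i$.

Let $E_\theta$ be the event that arm $\theta$ is ever played in the group. The expected regret given $\theta$ is at least
$$n'\big(\kappa\Delta-C\kappa\rho-\mathbb P_\theta(E_\theta)\big). \tag{12}$$

*The special arm is rarely found.* Let $\mathbb P'_\theta$ be the same model, except that arm $\theta$ always has mean $p$. The two models agree until $\theta$ is first played, so $\mathbb P_\theta(E_\theta)=\mathbb P'_\theta(E_\theta)$.

Consider one task and condition on the history before it. Let $p+\delta_t^\pm$ be the mean, under $\mathbb P'_\theta$ with $s_i=\pm1$, of the arm played in round $t$. Then $|\delta_t^\pm|\le C\rho$ and $|\delta_t^++\delta_t^-|\le C\rho^2$. With $R_t$ the reward and $\xi_t=(R_t-p)/(p(1-p))$, the likelihood ratios against $\mathbb P_0$ are the martingales
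$$\Lambda_t^\pm=\prod_{l\le t}(1+\delta_l^\pm\xi_l).$$
Since $T\rho^2\le1$, we have $\mathbb E_0(\Lambda_t^\pm)^2\le(1+C\rho^2)^T\le1+C'T\rho^2$. Both martingales have mean $1$, so $\mathbb E_0(\Lambda_t^+-\Lambda_t^-)^2\le CT\rho^2$.

The martingale $\bar\Lambda_t=(\Lambda_t^++\Lambda_t^-)/2$ has increments
$$\tfrac12\xi_t\big[\delta_t^+(\Lambda_{t-1}^+-\Lambda_{t-1}^-)+(\delta_t^++\delta_t^-)\Lambda_{t-1}^-\big].$$
Each has second moment at most $CT\rho^4$. So $\mathbb E_0\bar\Lambda_T^2\le1+C_3T^2\rho^4$, for a constant $C_3\ge1$ that does not depend on $C_2$.

The likelihood ratio of the task is $1-\kappa+\kappa\bar\Lambda_T$, whose second moment is at most $1+C_3\kappa^2T^2\rho^4$. Choose
$$\kappa=\min\Big\{1,\frac1{T\rho^2\sqrt{C_3N'}}\Big\}\ge\frac1{\sqrt{C_3n'}}.$$
Then the likelihood ratio of the whole group has second moment at most $\exp(1)<3$. By Cauchy–Schwarz, $\mathbb P'_\theta(E_\theta)\le\sqrt{3\,\mathbb P_0(E_\theta)}$. At most $n'$ arms are played, so the average of this bound over $\theta$ is at most $\sqrt{3n'/K}$.

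*Conclusion.* For large $C_2$, both $C\kappa\rho$ and $\sqrt{3n'/K}$ are at most $\kappa\Delta/4$. By (12), the expected regret in the group is at least
$$\kappa\Delta n'/2\ge c\min\big\{n',\ \iota^{-1}d\sqrt{n'/T}\big\}.$$
Here $d\le d^2/T$. Multiplying by $G$ finishes the proof. ∎

### B.2 Proof of Theorem 3

In both parts, $\Pi$ consists of the constant policies.

**Part (a).** Let $s=\lceil(A+1)/\gamma\rceil$ and $p=\lfloor(d-1)/s\rfloor$. The arms are the tuples $a\in[p]^s$, so $\log|\Pi|\le s\log d$. Each task has its own array of signs $(\xi_{l,j})_{l\in[s],\,j\in[p]}$, and arm $a$ has mean
$$g\Big(u_0+\tau\sum_{l=1}^s\xi_{l,a_l}\Big).$$
This uses at most $d$ features.

Since $g$ is not a polynomial, we can choose an interior point $u_0$ with $g^{(s)}(u_0)\ne0$. For independent uniform signs, Taylor's formula gives
$$\Delta:=\mathbb E\Big[\xi_1\cdots\xi_s\;g\Big(u_0+\tau\sum_l\xi_l\Big)\Big]=\tau^sg^{(s)}(u_0)+O(\tau^{s+1}).$$
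Fix $\tau>0$ small enough that $\Delta\ne0$ and $u_0\pm s\tau\in I$.

Under $\mathbb P_0$, all signs are independent and uniform, so all arms have the same expected reward. Under $\mathbb P_\theta$, the signs of each task are drawn independently of other tasks, conditioned on $\prod_l\xi_{l,\theta_l}=\operatorname{sign}\Delta$. Any set of signs that omits one of the $\xi_{l,\theta_l}$ is still independent and uniform. So the conditioning raises the expected reward of arm $\theta$ by $|\Delta|$ and leaves that of every other arm unchanged.

The algorithm chooses a task's arms independently of that task's signs. Its expected regret against $\theta$ is therefore $|\Delta|$ times the expected number of rounds not spent on $\theta$.

Say that a task *covers* $\theta$ if, for each $l$, some arm played in it has $a_l=\theta_l$. Whether a task covers $\theta$ is decided before its rewards are seen. If it does not, its rewards have the same law under $\mathbb P_\theta$ and $\mathbb P_0$. So the probability that some task covers $\theta$ is the same under both laws.

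A task covers at most $T^s$ tuples. Averaged over $\theta$, the probability that some task covers $\theta$ is thus at most
$$N(T/p)^s\le d^A(2s\,d^{-\gamma})^s\le(2s)^s/d\le1/2$$
for large $d$. When no task covers $\theta$, arm $\theta$ is never played. The expected regret is at least $|\Delta|n/2$.

**Part (b).** Use $d$ arms whose features are the standard basis vectors. A uniformly random arm $\theta$, the same in all tasks, has mean $\max_Ig$. The other arms have mean $\min_Ig$.

Within a task, until it plays $\theta$, the algorithm behaves as it would if all arms had mean $\min_Ig$. So it plays $\theta$ during that task with probability at most $T/d$, which is at most $1/2$ for large $d$. The expected regret is at least $(\max_Ig-\min_Ig)\,n/2$. ∎
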